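\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ttt}{\mathsf t}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}

\title{Reduction of One-Dimensional Fully Nonlinear Parabolic Control Systems with Gevrey Nonlinearity to the Heat Equation with a Free Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parabolic equation $w_t=F(x,w,w_x,w_{xx})$ with a Neumann control at one end. It is posed either on a segment with an insulated end, for reflection-symmetric $F$, or on a half-axis, for $F=w_{xx}$ outside a bounded layer. The equation, solved for $w_{xx}$, is assumed smooth in $x$ and of Gevrey--Beurling order two in the other variables; analytic $F$ are included. We construct a nonlinear transformation operator on all admissible $H^5$ states, with no smallness condition. It is a homeomorphism onto its image, and it maps the solutions exactly onto those solutions of a free boundary problem for $z_t=z_{\sigma\sigma}$ that stay in a certain open set. The Gevrey condition is necessary for $w_t=w_{xx}+f(w)$, $f>0$, to have such an operator on segments of every length. For $w_t=(k(w)w_x)_x$, no $C^1$ reduction to a fixed segment exists near a constant state unless $k$ is constant near it. On the segment we describe the possible end states, up to their behaviour at the boundary of a complex square, and prove local exact controllability to holomorphic targets.

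\medskip\noindent
\emph{Key words:} fully nonlinear parabolic equation, transformation operator, feedback linearization, controllability.
\end{abstract}

\section{Introduction}

Transformation operators reduce linear parabolic equations in one space variable to the simplest heat equation (see, e.g., \cite{Col,FK}). Fardigola and Khalina \cite{FK} compose the Liouville substitution with the transformation operator of the Sturm--Liouville problem \cite{Mar}. They show in this way that $w_t=\rho^{-1}(kw_x)_x+\gamma w$ on a half-axis has the same controllability properties as $z_t=z_{\sigma\sigma}$. We ask whether this principle survives when the coefficients, including the diffusivity, depend on the solution.

Our control system is
\begin{align}
&w_t=F(x,w,w_x,w_{xx}),&&x\in\Omega,\ t\in(0,T),\label{eq}\\
&w_x(1,t)=u(t),&&t\in(0,T),\label{bc}\\
&w(\cdot,0)=w^0,&&x\in\Omega,\label{ic}
\end{align}
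where $u$ is the control. We write \eqref{eq} in the form
\begin{equation}\label{eqG}
w_{xx}=G(x,w,w_x,w_t),\qquad G=G(x,y,p,q)\in C^\infty(\cU),\quad G_q>0.
\end{equation}
Here $\cU\subset\R^4$ is open, and its sections in the $q$-direction are intervals or empty. Thus $F(x,y,p,\cdot)$ is the inverse of $G(x,y,p,\cdot)$. We assume that for every compact $K\subset\cU$, $m\ge0$ and $\varepsilon>0$ there is $C$ such that
\begin{equation}\label{gev}
\sup_K|\partial_x^m\partial^\alpha G|\le C\varepsilon^{|\alpha|}(|\alpha|!)^2
\quad\text{for all multi-indices $\alpha$ in $(y,p,q)$}.
\end{equation}
Every real-analytic $G$ satisfies \eqref{gev}, and so do suitable cut-off functions. Two geometries are considered.
\begin{itemize}
\item[(S)] \emph{Segment.} $\Omega=(0,1)$, $w_x(0,t)=0$, and $\cU$, $G$ are invariant under $(x,p)\mapsto(-x,-p)$.
\item[(H)] \emph{Half-axis.} $\Omega=(-\infty,1)$, $\cU\supset(-\infty,0]\times\R^3$, and $G=q$ for $x\le0$.
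\end{itemize}
Case (S) includes the porous medium equation for positive solutions, the curve shortening flow of graphs, and $w_t=\arctan w_{xx}$.

Explicit linearizations are known for special equations, such as the Burgers equation \cite{Hop} and $w_t=(w^{-2}w_x)_x$ \cite{Sto,BK}. Vazquez and Krstic \cite{VK} developed feedback linearization by Volterra series for parabolic equations with a linear principal part and Volterra nonlinearities; see \cite{Kr} for a recent hyperbolic counterpart. For analytic semilinear equations, Laurent and Rosier \cite{LR} related the space and time jets of small analytic states and deduced local exact controllability. For the linear heat equation the reachable states are described by holomorphy in a square \cite{DE,HO}, and local results of this kind for semilinear equations are given in \cite{ELT,ET}. In these control results the diffusivity does not depend on the state.

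The main results are stated in Section \ref{main}. Theorems \ref{thop} and \ref{thsys} give a transformation operator for the whole class \eqref{eqG}, \eqref{gev} and for states of any size. The linear equation lives on an interval whose end is the optical length
\[
\ell(t)=\int_0^1\sqrt{G_q(x,w,w_x,w_t)}\,dx,
\]
which moves with the solution. Theorem \ref{threach} and Corollary \ref{corhol} transfer the reachability theory of the linear equation to \eqref{eq}--\eqref{ic} in case (S). Theorem \ref{thsharp} shows on model equations that condition \eqref{gev} is sharp and that the free boundary cannot be removed by a $C^1$ change of state.

The construction starts from the classical transmutation between the heat and wave equations (see \cite{Mil}), which replaces $\partial_t$ by $\partial_\tau^2$. The product of functions of $t$ then becomes a causal product $\star$ of functions of $\tau$. Turning a nonlinearity into a convolution is an idea from Borel summation \cite{CT}. Solving a nonlinear heat equation in the $x$-direction in Gevrey class two goes back to \cite{GL}; see also \cite{LR}. Three properties of $\star$ carry our proof.
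\begin{itemize}
\item The product of two functions vanishing at $\tau=0$ gains a derivative. This makes the transmuted \emph{fully nonlinear} equation \emph{semilinear} in the optical coordinate.
\item The $n$th power of such a function is $O(C^n/n!)$, which matches \eqref{gev}.
\item The product of two functions vanishing for $|\tau|\le L$ vanishes for $|\tau|\le\sqrt2L$. This gives global solvability for large data.
\end{itemize}
The proofs are in Section \ref{proofs}, and Section \ref{ex} contains examples.

\section{Spaces, operators and main results}\label{main}

Functions on the real axis are real-valued unless stated otherwise. A function $w\in H^5(I)$ on a compact interval $I\ni0$ is \emph{admissible} if $(x,w,w',w'')$ lies in the domain of $F$ for all $x\in I$. For such $w$ put
\begin{equation}\label{sigma}
v=F(x,w,w',w'')\in H^3(I),\qquad j=(x,w,w',v),\qquad
\sigma(x)=\int_0^x\sqrt{G_q(j(\xi))}\,d\xi .
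\end{equation}
We call $\sigma$ the \emph{optical coordinate} of $w$. We say that $w$ is \emph{centred} if $\sigma(I)=[-\ell,\ell]$ for some $\ell=\ell(w)>0$.

Let $\cX$ be the set of all centred admissible functions, on all intervals. Let $\cZ$ be the set of pairs $(\ell,z)$ with $\ell>0$ and $z\in H^5(-\ell,\ell)$. In both sets, convergence means convergence of the end points and convergence in $H^5$ after an affine change to a fixed interval. Dilations and translations are strongly continuous in $H^5(\R)$. Hence, given an $H^5$ extension of one element to a larger interval, all nearby elements have nearby extensions, which depend continuously on them.

\begin{definition}
A \emph{trajectory} in $\cX$ is a continuous path that satisfies \eqref{eq} in the interior of the region it sweeps out. A trajectory in $\cZ$ is defined in the same way for $z_t=z_{\sigma\sigma}$.
\end{definition}

The equations are understood in the sense of distributions. On compact rectangles inside the swept intervals, a trajectory is thus $C^1$ in $t$ with values in $H^3$.

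\begin{theorem}\label{thop}
Assume \eqref{eqG} and \eqref{gev}. There is a map $\Theta:\cX\to\cZ$, $\Theta w=(\ell(w),z)$, with the following properties.
\begin{itemize}
\item[(i)] $\Theta$ is a homeomorphism of $\cX$ onto an open set $\cO\subset\cZ$.
\item[(ii)] $z(0)=w(0)$ and $z'(0)=w'(0)$. If $w_1$ is a centred restriction of $w$, then $\Theta w_1$ is the restriction of $z$ to $[-\ell(w_1),\ell(w_1)]$.
\item[(iii)] A path in $\cX$ is a trajectory if and only if its image under $\Theta$ is a trajectory.
\end{itemize}
\end{theorem}

For $(\ell,z)\in\cO$, let $\Lambda(\ell,z)$ be the right end point of the domain of $\Theta^{-1}(\ell,z)$. This functional is continuous, and it strictly decreases when $z$ is restricted to a smaller interval.

\subsection{Main results}

In case (S), let $\cH$ be the set of functions on $[0,1]$ whose even extensions are admissible on $[-1,1]$. These extensions are centred, and $\Theta$ is applied to them.

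In case (H), let $\cH$ be the set of $w\in H^5(-\infty,1)$ that are admissible on $[0,1]$. With $\ell=\sigma(1)$, the restriction of $w$ to $[-\ell,1]$ is centred. We apply $\Theta$ to it and put $z=w$ for $\sigma<-\ell$. Convergence of such pairs $(\ell,z)$ includes convergence in $H^5(-\infty,0)$.

A \emph{solution} of \eqref{eq}--\eqref{ic} is a continuous path in $\cH$ satisfying these relations for some control $u$. We say that $w^0$ is \emph{controllable to} $w^T$ in time $T$ if some solution has $w(\cdot,T)=w^T$.

\begin{theorem}\label{thsys}
Assume \eqref{eqG}, \eqref{gev}, and \textup{(S)} or \textup{(H)}. Then $\Theta$ maps $\cH$ homeomorphically onto the set of pairs $(\ell,z)$ such that
\[
(\ell,z|_{[-\ell,\ell]})\in\cO,\qquad \Lambda(\ell,z|_{[-\ell,\ell]})=1,
\]
where $z\in H^5(-\ell,\ell)$ is even in case \textup{(S)}, and $z\in H^5(-\infty,\ell)$ in case \textup{(H)}. It maps the solutions of \eqref{eq}--\eqref{ic} bijectively onto the continuous paths in this set that start at $\Theta w^0$ and satisfy $z_t=z_{\sigma\sigma}$.
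\end{theorem}

The relation $\Lambda=1$ is the free boundary condition. The control is recovered as $u(t)=\big(\Theta^{-1}(\ell(t),z(\cdot,t))\big)'(1)$.

Put $\Diamond_L=\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|<L\}$.

\begin{theorem}\label{threach}
Assume \eqref{eqG}, \eqref{gev} and \textup{(S)}. For $w^T\in\cH$ write $\Theta w^T=(\ell,z^T)$.
\begin{itemize}
\item[(i)] If $w^T=w(\cdot,T)$ for a solution $w$ and some $T>0$, then $z^T$ extends holomorphically to $\Diamond_\ell$, and near zero
\begin{equation}\label{series}
z^T(\sigma)=\sum_{n\ge0}\partial_t^nw(0,T)\frac{\sigma^{2n}}{(2n)!}.
\end{equation}
\item[(ii)] If $z^T$ extends holomorphically to a neighbourhood of $\overline{\Diamond_\ell}$, then $w^T$ is the end state of a solution on some time interval of positive length.
\item[(iii)] Let $\bar w$ be an even trajectory on $[-b,b]\times[0,T]$ with $b>1$, and let $(\bar\ell,\bar z)$ be its image. Let $\ell_1>\ell(\bar w(\cdot,T)|_{[-1,1]})$. There is $\eta>0$ such that $w^0$ is controllable to $w^T$ in time $T$ whenever $w^0,w^T\in\cH$ are within $\eta$ of $\bar w(\cdot,0),\bar w(\cdot,T)$ in $H^5(0,1)$, and $z^T-\bar z(\cdot,T)$ extends holomorphically to $\Diamond_{\ell_1}$ with modulus less than $\eta$.
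\end{itemize}
\end{theorem}

For analytic equations, part (iii) has a form that does not mention $\Theta$.

\begin{corollary}\label{corhol}
In case \textup{(S)}, let $G$ be real-analytic and independent of $x$, with $G_q>0$, and let $G(y_0,0,0)=0$. For all $T,\delta>0$ there is $\eta>0$ with the following property. Every $w^0\in\cH$ with $\|w^0-y_0\|_{H^5}<\eta$ is controllable in time $T$ to every even function $w^T$ that is holomorphic in $\Diamond_{1+\delta}$, real on the real axis, and satisfies $|w^T-y_0|<\eta$ in $\Diamond_{1+\delta}$.
\end{corollary}

Already for $w_t=w_{xx}$, the square $\Diamond_{1+\delta}$ cannot be replaced by $\Diamond_{1-\delta}$.

\begin{theorem}\label{thsharp}
Let $f,k\in C^\infty(\R)$ be positive.
\begin{itemize}
\item[(i)] For $w_t=w_{xx}+f(w)$, suppose that a map $w\mapsto(\ell(w),z)$ from $\cX$ to $\cZ$ satisfies $z(0)=w(0)$ and sends trajectories to trajectories. Then $G=q-f(y)$ satisfies \eqref{gev}.
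\item[(ii)] For $w_t=(k(w)w_x)_x$ in case \textup{(S)}, let $\Xi$ be a $C^1$ diffeomorphism of an open set $\mathcal V\subset\cH$ onto an open set of even functions in $H^5(-\ell_0,\ell_0)$. Suppose that $\Xi$ sends solutions with values in $\mathcal V$ to solutions of $z_t=z_{\sigma\sigma}$. Then $k(y_0)=\ell_0^{-2}$ for every constant $y_0\in\mathcal V$.
\end{itemize}
\end{theorem}

\section{The transformation operator and its application to the control system}\label{proofs}

\subsection{The causal product}

Fix $L_*>0$; constants may depend on it. For an integer $s\ge1$, let $A^s$ and $B^s$ be the spaces of even functions of $\tau$ in $H^s(\R)$ and $H^s(-L_*,L_*)$, respectively. Write $\|\cdot\|_s$ for the norm of $B^s$, and $\varphi|_0$ for the value at $\tau=0$. Put
\[
B^s_0=\{\varphi\in B^s:\varphi^{(i)}|_0=0,\ i<s\},\qquad M=\{\varphi\in B^3:\varphi|_0=0\},
\]
\[
\|\varphi\|_{s,L}=\inf\{\|\psi\|_s:\psi\in B^s,\ \psi=\varphi\text{ on }[-L,L]\},\qquad 0<L\le L_* .
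\]
A map is \emph{causal} if, for every $L$, its value on $[-L,L]$ depends only on its arguments on $[-L,L]$. A causal map that is bounded and linear, or Lipschitz on bounded sets, obeys the same kind of estimate in the seminorms $\|\cdot\|_{s,L}$, uniformly in $L$. To see this, replace an argument, and the difference of two arguments, by minimal extensions.

\begin{lemma}\label{alg}
There is a commutative associative product $\star$ with unit $1$, bounded on each $B^s$, with the following properties.
\begin{itemize}
\item[(i)] It is causal, commutes with dilations, and $(\varphi\star\psi)|_0=\varphi|_0\,\psi|_0$. If $\varphi=\psi=0$ on $[-L,L]$, then $\varphi\star\psi=0$ for $|\tau|\le\sqrt2L$. For $\varphi,\psi\in B^3$,
\begin{equation}\label{leib}
(\varphi\star\psi)''=\varphi''\star\psi+\varphi\star\psi''.
\end{equation}
\item[(ii)] For $\ttt=\tau^2/2$ we have $\ttt\star\varphi=\frac\tau2\int_0^\tau\varphi$. Every $\varphi\in M$ equals $\ttt\star\varphi^\flat$, where $\varphi^\flat=(2\varphi/\tau)'$ and $\|\varphi^\flat\|_1\le C\|\varphi\|_3$.
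\item[(iii)] If $n\ge2$ and $\varphi_1,\dots,\varphi_n\in M$, then $\varphi_1\star\dots\star\varphi_n\in B^4_0$ and
\[
\|\varphi_1\star\dots\star\varphi_n\|_4\le\frac{C^n}{n!}\prod_i\|\varphi_i\|_3 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\varphi\in A^s$ as $\varphi(\tau)=\int_0^\infty\cos(\tau\sqrt\lambda)f(\lambda)\,d\lambda$. By Plancherel's theorem, its norm is equivalent to $\|\omega f\|_{L^2}$, where $\omega=\lambda^{1/4}(1+\lambda)^{s/2}$. We have $1/\omega\in L^2(0,\infty)$ and $\omega(\lambda+\mu)\le C(\omega(\lambda)+\omega(\mu))$. Young's inequality shows that these $f$ form an algebra under convolution on $(0,\infty)$, of Beurling's type \cite{Beu}. This defines $\star$ on $A^s$. The formula at $\tau=0$ is clear, and \eqref{leib} holds because $\partial_\tau^2$ multiplies $f$ by $-\lambda$.

For Schwartz functions, $(\varphi\star\psi)(\tau)$ is the value at the origin and at time $\tau$ of the solution of the wave equation in $\R^2$ with position $\varphi(x_1)\psi(x_2)$ and zero velocity. Indeed, both equal the integral of $\cos(\tau\sqrt{\lambda+\mu})$ against the two densities. Finite speed of propagation and density give causality, so $\star$ descends to $B^s$. They also give the unit and the assertion about $\sqrt2L$. The same description gives dilation invariance. This proves (i).

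In $B^s$ we have $\cos(\tau\sqrt\lambda)\star\cos(\tau\sqrt\mu)=\cos(\tau\sqrt{\lambda+\mu})$. Differentiating at $\mu=0$ proves the formula for $\ttt\star\varphi$ on cosines, whose span is dense. The identity $\varphi(\tau)/\tau=\int_0^1\varphi'(r\tau)\,dr$ and Minkowski's inequality complete (ii).

By (ii), multiplication by $\ttt$ maps $B^s$ boundedly into $B^{s+1}$. Also $\ttt^{\star n}=n!\,\tau^{2n}/(2n)!$, so $\|\ttt^{\star n}\|_1\le C^{n+1}/n!$. For $n\ge3$, the estimate in (iii) follows from
\[
\varphi_1\star\dots\star\varphi_n=\ttt^{\star3}\star\big(\ttt^{\star(n-3)}\star\varphi_1^\flat\star\dots\star\varphi_n^\flat\big).
\]
For $n=2$, it follows from
\[
(\varphi_1\star\varphi_2)''=\ttt\star\big(\varphi_1^\flat\star\varphi_2''+\varphi_2^\flat\star\varphi_1''\big)\in B^2 .
\]
The product and its second derivative vanish at zero by (i). Its odd derivatives vanish there by evenness.
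\end{proof}

Let $J\in(B^3)^3$, and suppose that $j=(x,J|_0)\in\cU$. Put $H=J-J|_0$ and define
\begin{gather}
G_\star(x,J)=G(j)+G_y(j)H_1+G_p(j)H_2+G_q(j)H_3+R(j,H),\label{calc}\\
R(j,H)=\sum_{|\alpha|\ge2}\frac{\partial^\alpha G(j)}{\alpha!}H^{\star\alpha}.\notag
\end{gather}
By \eqref{gev} and Lemma \ref{alg}(iii), the terms of degree $n$ have total $B^4$ norm at most $C_\varepsilon(C\varepsilon\|H\|_3)^n$, for every $\varepsilon>0$. The derivatives of $G$ also satisfy \eqref{gev}, so the series may be differentiated termwise. Hence
\[
R:\cU\times M\times M\times M\to B^4_0
\]
is smooth and causal in $H$. Its derivatives are bounded when $j$ ranges over a compact set and $H$ over a bounded set.

Let $G_i$, $i=1,2,3$, stand for $G_y,G_p,G_q$. Termwise differentiation and \eqref{leib} give
\begin{equation}\label{chain}
d_JG_\star(x,J)K=\sum_i(G_i)_\star(x,J)\star K_i,\qquad
\partial_\tau^2G_\star(x,J)=\sum_i(G_i)_\star(x,J)\star\partial_\tau^2J_i .
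\end{equation}

\subsection{The transmuted equation}

\begin{definition}
A \emph{wave extension} over $I$ is a function $W\in C(I;B^5)\cap C^1(I;B^4)\cap C^2(I;B^3)$ such that
\begin{equation}\label{wave}
W_{xx}=G_\star(x,W,W_x,W_{\tau\tau}).
\end{equation}
Its \emph{trace} is $w=W|_0$.
\end{definition}

Evaluating \eqref{wave} at $\tau=0$ gives $W_{\tau\tau}|_0=v$, in the notation \eqref{sigma}. In particular $j\in C^1$.

Let $x=X(\sigma)$ be the inverse of the optical coordinate, and put $c=X'=G_q(j)^{-1/2}$ and $P=W_\sigma$. We keep the same letters for functions of $x$ and of $\sigma$. Since $W_{\sigma\sigma}=c^2W_{xx}+(c'/c)P$ and $c^2G_q(j)=1$, formula \eqref{calc} turns \eqref{wave} into
\begin{equation}\label{semi}
W_{\sigma\sigma}-W_{\tau\tau}=\cN:=c^2G(j)-v+\frac{c'}cP|_0+a_1(W-W|_0)+a_2(P-P|_0)+c^2R(j,H),
\end{equation}
where
\[
a_1=c^2G_y(j),\qquad a_2=cG_p(j)+\frac{c'}c,\qquad H=\Big(W-W|_0,\ \frac{P-P|_0}c,\ W_{\tau\tau}-v\Big).
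\]
The point is that $\cN\in B^4$ when $(W,P)\in B^5\times B^4$, although $\cN$ depends nonlinearly on $W_{\tau\tau}$.

The solution of $U_{\tau\tau}-U_{\sigma\sigma}=S$ with zero data at $\tau=0$ is
\[
(\cD S)(\sigma,\tau)=\frac12\int_{|\sigma-\xi|<|\tau|}\int_0^{|\tau|-|\sigma-\xi|}S(\xi,r)\,dr\,d\xi .
\]
For $0\le h\le L_*$, the shifts $\varphi\mapsto\varphi((|\tau|-h)_+)$ are uniformly bounded and strongly continuous on $B_0^s$. Let $S$ be continuous with values in $B^s_0$ on a compact interval and zero outside it. Then $(\cD S,\partial_\sigma\cD S)$ is continuous with values in $B_0^{s+1}\times B_0^s$, and
\begin{equation}\label{duh}
\|\cD S(\sigma)\|_{s+1,L}+\|\partial_\sigma\cD S(\sigma)\|_{s,L}\le C\int_{|\xi-\sigma|<L}\|S(\xi)\|_{s,L-|\xi-\sigma|}\,d\xi .
\end{equation}
For functions $d,n$ of $\sigma$ alone, choose $N$ with $N''=n$ and put
\begin{equation}\label{free}
\mathcal E[d,n](\sigma,\tau)=N(\sigma)+\tfrac12\big((d-N)(\sigma+\tau)+(d-N)(\sigma-\tau)\big).
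\end{equation}
This is the even solution of $U_{\sigma\sigma}-U_{\tau\tau}=n$ with $U|_0=d$. Data given on an interval are first extended to $\R$ by a bounded linear operator.

\begin{lemma}\label{lin}
Let $D\in C(I;B^3)\cap C^1(I;B^2)\cap C^2(I;B^1)$ satisfy
\begin{equation}\label{lineq}
D_{xx}=E_1\star D+E_2\star D_x+E_3\star D_{\tau\tau}+S,
\end{equation}
where $E_i\in C(I;B^3)$, $S\in C(I;B^1)$, and $g=E_3|_0\in C^1(I)$ is positive. Put $\sigma(x)=\int_0^x\sqrt g$, and let $0<L\le L_*$.
\begin{itemize}
\item[(i)] If $|\sigma(x)|<L$, then
\[
\|D(x)\|_{2,L-|\sigma(x)|}\le C\big(\|D(0)\|_{2,L}+\|D_x(0)\|_{1,L}+\sup\|S\|_1\big).
\]
\item[(ii)] If $\sigma(I)\supset[-L,L]$, then
\[
\|D(0)\|_{2,L}+\|D_x(0)\|_{1,L}\le C\big(\|D|_0\|_{H^2(\sigma^{-1}[-L,L])}+\sup\|S\|_1\big).
\]
\end{itemize}
Here $C$ depends only on $L$, $L_*$, $I$, and bounds for $E_i$, $1/g$ and $\|g\|_{C^1}$.
\end{lemma}

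\begin{proof}
Lemma \ref{alg}(ii) gives
\[
(E_3-g)\star D_{\tau\tau}=(E_3-g)^\flat\star\tfrac12\tau D_\tau ,
\]
which is of first order in $D$. Put $e(\sigma,r)=\|D(\sigma)\|_{2,r}+\|D_\sigma(\sigma)\|_{1,r}$. In the variable $\sigma$, equation \eqref{lineq} becomes
\[
D_{\sigma\sigma}-D_{\tau\tau}=Q,\qquad \|Q(\sigma)\|_{1,r}\le C\big(e(\sigma,r)+\sup\|S\|_1\big).
\]

The wave group is bounded on $A^2\times A^1$ over bounded intervals and has propagation speed one. Duhamel's formula with $\sigma$ as the evolution variable gives
\[
e(\sigma,L-|\sigma|)\le Ce(0,L)+C\Big|\int_0^\sigma\big(e(\xi,L-|\xi|)+\sup\|S\|_1\big)\,d\xi\Big|.
\]
Gronwall's inequality proves (i).

For (ii), put $d=D|_0$. On $|\sigma|+|\tau|\le L$ we have
\[
D=\mathcal E[d,Q|_0]-\cD(Q-Q|_0),\qquad \big|Q|_0\big|\le C\big(|d|+|d'|+\|S\|_1\big).
\]
Let $m=\|d\|_{H^2(-L,L)}+\sup\|S\|_1$ and $e^*(r)=\sup_{|\sigma|\le L-r}e(\sigma,r)$. By \eqref{free} and \eqref{duh} with $s=1$,
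\[
e^*(r)\le Cm+C\int_0^re^*(r')\,dr'.
\]
Gronwall's inequality applies again.
\end{proof}

We apply this lemma to differences. Let $W_1,W_2$ be wave extensions, and put $J_k=(W_k,\partial_xW_k,\partial_\tau^2W_k)$. If the segment joining $j_1(x)$ to $j_2(x)$ lies in $\cU$ for every $x$, then \eqref{chain} shows that $W_2-W_1$ satisfies \eqref{lineq} with $S=0$ and
\begin{equation}\label{avg}
E_i=\int_0^1(G_i)_\star\big(x,J_1+r(J_2-J_1)\big)\,dr .
\end{equation}

\begin{lemma}\label{fwd}
Let $\bar w$ be admissible on $I^+$, and let $0\in I\subset\operatorname{int}I^+$. Every $w$ near $\bar w$ in $H^5(I^+)$ is the trace of a wave extension over $I$, which can be chosen to depend continuously on $w$.
\end{lemma}

\begin{proof}
Choose a compact interval $\Sigma$ such that $\sigma(I)\subset\Sigma\subset\sigma(I^+)$ for all $w$ near $\bar w$. On $\Sigma$, the functions $j,v,c,a_1\in H^3$ and $a_2\in H^2$ are determined by $w$ and depend continuously on it. Since $c^2G(j)+(c'/c)w_\sigma=w_{\sigma\sigma}$, equation \eqref{semi} for $Y=W-w$ reads
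\begin{equation}\label{Yeq}
Y_{\sigma\sigma}-Y_{\tau\tau}=-v+a_1Y+a_2Y_\sigma+c^2R\big(j,(Y,Y_\sigma/c,Y_{\tau\tau}-v)\big),\qquad Y|_0=0.
\end{equation}
Put
\[
n=a_1v+a_2v_\sigma\in H^2(\Sigma),\qquad Y^0(\sigma,\tau)=\int_0^\tau(\tau-r)\,\mathcal E[v,n](\sigma,r)\,dr .
\]
Then $(Y^0,Y^0_\sigma)\in C(\Sigma;B^5\times B^4)$, $Y^0_{\tau\tau}|_0=v$, and $Y^0_{\sigma\sigma}-Y^0_{\tau\tau}=-v+n\ttt$.

We seek $Y=Y^0+U$ with $\mathbf U=(U,U_\sigma)\in C(\Sigma;B_0^5\times B_0^4)$. It suffices to solve
\begin{equation}\label{fix}
\mathbf U+\mathbf D\Phi(\mathbf U)=0,\qquad
\Phi(\mathbf U)=a_1Y+a_2Y_\sigma-n\ttt+c^2R\big(j,(Y,Y_\sigma/c,Y_{\tau\tau}-v)\big).
\end{equation}
Here $\mathbf D=(\cD,\partial_\sigma\cD)$, the function $\Phi$ is extended by zero outside $\Sigma$, and the two components of $\mathbf U$ are treated as independent unknowns. By the choice of $n$, $\Phi$ takes values in $B_0^4$. It is smooth, causal and Lipschitz on bounded sets.

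Consider \eqref{fix} modulo functions vanishing on $|\tau|\le L$. By \eqref{duh}, the operator $\mathbf D$ has norm $O(L)$ there. So for small $L$ the contraction principle gives a solution in the unit ball. Lift it to $|\tau|\le L_*$ by the linear operator of minimal extension.

Now suppose that $\mathbf U$ satisfies \eqref{fix} for $|\tau|\le L$. Solve the linear equation
\[
\mathbf K+\mathbf D[d\Phi(\mathbf U)\mathbf K]=-\mathbf U-\mathbf D\Phi(\mathbf U).
\]
By \eqref{duh}, the $m$th power of the integral operator has norm at most $(Cr)^m/m!$ in the seminorm of level $r$. Thus the Neumann series converges, and $\mathbf K=0$ for $|\tau|\le L$ because the right-hand side vanishes there.

Every term of $\Phi(\mathbf U+\mathbf K)-\Phi(\mathbf U)-d\Phi(\mathbf U)\mathbf K$ contains at least two factors that vanish for $|\tau|\le L$. By Lemma \ref{alg}(i), this expression vanishes for $|\tau|\le\sqrt2L$. Hence $\mathbf U+\mathbf K$ satisfies \eqref{fix} for $|\tau|\le\min(\sqrt2L,L_*)$. Finitely many such steps reach $L_*$.

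The initial $L$ can be chosen uniformly for $w$ near $\bar w$, and every step is continuous in $w$. Equation \eqref{Yeq} gives $Y\in C^2(\Sigma;B^3)$. Finally, $W=w+Y$ has $W|_0=w$, $W_\sigma|_0=w_\sigma$ and $W_{\tau\tau}|_0=v$. Thus it satisfies \eqref{semi}, and hence \eqref{wave}.
\end{proof}

The next lemma solves the same equation in the $x$-direction. The optical coordinate is now one of the unknowns.

\begin{lemma}\label{side}
Let $\bar W$ be a wave extension over $I^+$ whose optical coordinate satisfies $\bar\sigma(I^+)\subset[-L_*,L_*]$. Let $0\in I\subset\operatorname{int}I^+$. For every $(\varphi,\psi)$ near $(\bar W(0),\bar W_x(0))$ in $B^5\times B^4$, there is a wave extension $W$ over $I$ with $W(0)=\varphi$ and $W_x(0)=\psi$. Its trace lies in $H^5(I)$ and depends continuously on $(\varphi,\psi)$. At the given data, $W=\bar W$.
\end{lemma}

\begin{proof}
Put $\Gamma=G_q^{-1/2}$. For $(X,c,W,P)\in\R\times(0,\infty)\times B^5\times B^4$ set $v=W_{\tau\tau}|_0$ and $j=(X,W|_0,P|_0/c,v)$. When $j\in\cU$, set
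\[
\kappa=\nabla\Gamma(j)\cdot\big(c,\ P|_0,\ cG(j),\ P_{\tau\tau}|_0\big).
\]
Define $\cN$ by \eqref{semi}, with $c'$ replaced by $\kappa$ everywhere. On $\Sigma=\bar\sigma(I^+)$ consider the system
\begin{equation}\label{sys}
X'=c,\qquad c'=\kappa,\qquad W'=P,\qquad P'=W_{\tau\tau}+\cN ,
\end{equation}
with data $X=0$, $c=\Gamma(0,\varphi|_0,\psi|_0,\varphi''|_0)$, $W=\varphi$, $P=c\psi$ at $\sigma=0$. The nonlinear terms are smooth, and $\cN$ takes values in $B^4$. The extension $\bar W$ gives one solution.

Subtract this solution. Extend the differences of the data and of the nonlinear terms from $[-L_*,L_*]$ to $\R$ by bounded linear operators. We obtain a locally Lipschitz perturbation of the wave group on $\R^2\times A^5\times A^4$, for which zero is a solution on $\Sigma$. Small data therefore give solutions on all of $\Sigma$, depending continuously on the data. Restricting to $|\tau|\le L_*$ and adding back the given solution, we solve \eqref{sys}.

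At $\tau=0$, the last equation gives $(P|_0/c)'=cG(j)$. Hence $j'=(c,P|_0,cG(j),P_{\tau\tau}|_0)$ and $(c-\Gamma(j))'=0$. So $c=\Gamma(j)$, and $W$ is a wave extension over $X(\Sigma)\supset I$.

It remains to check the regularity of the trace. The function $V=W_{\tau\tau}$ satisfies
\[
V_{\sigma\sigma}-V_{\tau\tau}=S:=\cN_{\tau\tau}\in C(\Sigma;B^2),\qquad S|_0=a_1v+a_2v_\sigma .
\]
Differentiating d'Alembert's formula for $v=V|_0$ twice gives
\[
v''(\sigma)=V_{\tau\tau}(0,\sigma)+V_{\sigma\tau}(0,\sigma)+S(\sigma,0)+\int_0^\sigma S_\tau(\xi,\sigma-\xi)\,d\xi .
\]
The first two terms lie in $H^1$. So does the last, by Minkowski's inequality and $S_\tau|_0=0$. As $S|_0$ is continuous, $v\in C^2$. Now $S|_0$ is a smooth function of $(j,v_\sigma)$, so it is $C^1$, and $v\in H^3$.

The equations for $j'$ then give $j\in H^3$ and $X\in H^4$. Therefore $w_{xx}=G(j)$ belongs to $H^3$ as a function of $x$. All these steps are continuous in the data.
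\end{proof}

\subsection{Construction of the operator}

\begin{proof}[Proof of Theorem \ref{thop}]
Let $w\in\cX$ and $\ell=\ell(w)<L_*$. Extend $w$ admissibly to a slightly larger interval and take a wave extension $W$ from Lemma \ref{fwd}. Define
\begin{equation}\label{def}
z(\sigma)=W(0,\sigma)+\int_0^\sigma W_x(0,\tau)\,d\tau,\qquad |\sigma|\le\ell .
\end{equation}
The two terms are the even and odd parts of $z$. Thus \eqref{def} identifies $z\in H^5(-\ell,\ell)$ with the Cauchy data of $W$ at $x=0$ for $|\tau|\le\ell$.

Two wave extensions with the same trace have the same $j$. By \eqref{avg} and Lemma \ref{lin}(ii), they give the same $z$. By causality, $z$ does not depend on $L_*$ either. So $\Theta$ is well defined and satisfies (ii). It is continuous by Lemma \ref{fwd}.

\emph{Injectivity.} Let $\Theta w_1=\Theta w_2$. Then the Cauchy data of $W_1,W_2$ agree on $[-\ell,\ell]$, so $j_1(0)=j_2(0)$. Let $[0,x_0]$ be the largest interval on which $j_1=j_2$, and suppose that $\sigma(x_0)<\ell$. For small $\varepsilon>0$, the coefficients \eqref{avg} are defined on $[0,x_0+\varepsilon]$, and the corresponding optical length of this interval is less than $\ell$. Lemma \ref{lin}(i) gives $W_1=W_2$ near $\tau=0$ over $[0,x_0+\varepsilon]$, a contradiction. Hence $x_0$ is the right end point of both domains. The argument for $x<0$ is the same.

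\emph{Openness.} Let $(\bar\ell,\bar z)=\Theta\bar w$. Take a wave extension $\bar W$ over a slightly larger interval, with $L_*$ large. Formula \eqref{def} extends $\bar z$ to $[-L_*,L_*]$. Every $(\ell,z)$ near $(\bar\ell,\bar z)$ has an extension close to this one, and hence gives Cauchy data close to those of $\bar W$. Lemma \ref{side} provides a wave extension with these data. Restrict its trace to the interval where $|\sigma|\le\ell$. The result is an element of $\cX$ close to $\bar w$ with image $(\ell,z)$. This proves (i).

\emph{Trajectories.} Let $w(t)$ be a continuous path in $\cX$, and let $(\ell(t),z(t))$ be its image. Fix $t_0$. For small $h$, Lemma \ref{fwd} gives wave extensions $W^h$ of continuously chosen extensions of $w(t_0+h)$. They are defined over a fixed interval and depend continuously on $h$. Put
\[
V=W^0_{\tau\tau},\qquad D^h=\frac{W^h-W^0}h-V .
\]
By the second formula in \eqref{chain}, $V$ solves \eqref{lineq} with $S=0$ and
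\[
E_i^0=(G_i)_\star(x,W^0,W^0_x,W^0_{\tau\tau}).
\]
The difference $W^h-W^0$ solves it with the coefficients $E_i^h$ given by \eqref{avg}. As $h\to0$, we have $E_i^h\to E_i^0$ in $C(I;B^3)$ and $E_3^h|_0\to E_3^0|_0$ in $C^1$. Hence $D^h$ solves \eqref{lineq} with coefficients $E_i^h$ and source
\[
S^h=(E_1^h-E_1^0)\star V+(E_2^h-E_2^0)\star V_x+(E_3^h-E_3^0)\star V_{\tau\tau}\longrightarrow0\quad\text{in }C(I;B^1).
\]
The trace of $D^h$, and the function obtained from its Cauchy data by \eqref{def}, are respectively
\begin{equation}\label{two}
\frac{w(t_0+h)-w(t_0)}h-F(x,w,w_x,w_{xx})\big|_{t_0},\qquad
\frac{z(t_0+h)-z(t_0)}h-z_{\sigma\sigma}(t_0).
\end{equation}

Take any $L<\ell(t_0)$. For small $h$, the interval of optical radius $L$ for $E_3^h|_0$ stays in a compact part of the interior of the domain of $w(t_0)$.

If $w$ is a trajectory, the first expression in \eqref{two} tends to zero in $H^2$ on this compact part. By Lemma \ref{lin}(ii), the second tends to zero in $H^2(-L,L)$. Conversely, if $z$ is a trajectory, the second expression tends to zero in $H^2(-L,L)$. By Lemma \ref{lin}(i), the first tends to zero wherever $|\sigma(x)|<L$. Since $t_0$ and $L$ are arbitrary, (iii) follows.
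\end{proof}

\begin{proof}[Proof of Theorem \ref{thsys}]
In case (S), if $W(x,\tau)$ is a wave extension, so is $W(-x,\tau)$. Thus $\Theta$ commutes with reflection. By injectivity, $w$ is even if and only if $z$ is even. Solutions of the control system are exactly the restrictions of even trajectories on $[-1,1]$.

In case (H), we have $\sigma=x$ and $W_{xx}=W_{\tau\tau}$ for $x\le0$. D'Alembert's formula and \eqref{def} give $z=w$ on $[-\ell,0]$, for every element of $\cX$. So $\Theta$ and $\Theta^{-1}$ both continue by the identity to $(-\infty,0]$, where the two equations coincide.

In both cases the assertions now follow from Theorem \ref{thop}.
\end{proof}

\subsection{Controllability}

We use the following linear theorem \cite{HO}, combined with null controllability \cite{FR}. Consider $z_t=z_{\sigma\sigma}$ on $(-L,L)$ with Dirichlet controls in $L^2(0,T)$ at both ends. \emph{From any initial state in $L^2$ and in any time $T>0$, the reachable states are exactly the restrictions of the functions that are holomorphic and square integrable in $\Diamond_L$.}

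By the closed graph theorem, the norm of the end state in $L^2(\Diamond_L)$ is bounded in terms of the initial state and the controls. By the open mapping theorem, the controls can be chosen with norm bounded in terms of the initial and end states. For real even states, we may take real even solutions.

\begin{proof}[Proof of Theorem \ref{threach}]
(i) For every $L<\ell$, the function $z$ solves the heat equation on $[-L,L]\times[T-\varepsilon,T]$ for some $\varepsilon>0$, with continuous boundary values. So $z^T$ is holomorphic in $\Diamond_L$. Formula \eqref{series} follows from evenness, $z(0,t)=w(0,t)$, and $\partial_\sigma^{2n}z=\partial_t^nz$.

(ii) The linear theorem gives an even solution $z$ ending at $z^T$ on an interval larger than $[-\ell,\ell]$. It is smooth in the interior. For $\ell'>\ell$ close to $\ell$, we have $(\ell',z^T)\in\cO$ and $\Lambda(\ell',z^T)>1$. The same holds for $z(\cdot,t)$ at times near the final one. Apply $\Theta^{-1}$ and restrict to $[0,1]$.

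(iii) Decrease $b$ so that $\bar\ell(T)<\ell_1$. Write $\Theta w^0=(\ell^0,z^0)$. By continuity of $\Theta$, the function $z^0-\bar z(\cdot,0)$ on $[-\ell^0,\ell^0]$ has an even extension $\zeta^0$ that tends to zero in $H^5(\R)$ as $\eta\to0$.

Steer $\zeta^0$ to zero in time $T$ on a fixed interval $(-L,L)$ with $L>\max\bar\ell$, and call the solution $\zeta_1$. Its difference from the whole-line heat flow of $\zeta^0$ has zero initial value. Interior estimates therefore show that $\zeta_1$ is small in $C([0,T];H^5)$ on smaller intervals.

Choose $\varepsilon$ and $\ell_2<\ell_1$ such that $\bar\ell(t)<\ell_2$ for $t\in[T-\varepsilon,T]$. On $(-\ell_2,\ell_2)\times(T-\varepsilon,T)$, steer zero to the holomorphic extension of $z^T-\bar z(\cdot,T)$. Call this solution $\zeta_2$, and put $\zeta_2=0$ at earlier times. Interior estimates show that it is small in $H^5(-\bar\ell(t),\bar\ell(t))$, uniformly in $t$.

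Thus $(\bar\ell,\bar z+\zeta_1+\zeta_2)$ is a trajectory uniformly close to the compact path $(\bar\ell,\bar z)$. For small $\eta$ it stays in $\cO$ and has $\Lambda>1$. Apply $\Theta^{-1}$ and restrict to $[0,1]$. By Theorem \ref{thop}(ii) and injectivity, the resulting solution starts at $w^0$ and ends at $w^T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corhol}]
Put $g_0=G_q(y_0,0,0)$ and $\ell_1=(1+\delta/2)\sqrt{g_0}$. We apply Theorem \ref{threach}(iii) with $\bar w=\bar z=y_0$. It suffices to show that $z^T-y_0$ extends holomorphically to $\Diamond_{\ell_1}$ and tends to zero there uniformly as $\eta\to0$. We use a complex dilation parameter, as in the parameter method of \cite{Ang}.

Let $j$ and $X$ be associated with $w^T$. For small $\eta$, the equation $X'=G_q(j(X))^{-1/2}$ has a holomorphic solution near $\overline{\Diamond_{\ell_1}}$, close to $\sigma/\sqrt{g_0}$. So $j,v,c,a_1,a_2$ are holomorphic there as functions of $\sigma$, and close to their constant values at $y_0$.

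In \eqref{Yeq} substitute $Y(\lambda s,\lambda r)=\lambda^2\widehat Y(s,r)$. For real $\lambda\ne0$, dilation invariance of $\star$ gives
\[
\widehat Y_{ss}-\widehat Y_{rr}=-v+\lambda^2a_1\widehat Y+\lambda a_2\widehat Y_s
+c^2R\big(j,(\lambda^2\widehat Y,\lambda\widehat Y_s/c,\widehat Y_{rr}-v)\big),\qquad \widehat Y|_0=0,
\]
with the coefficients evaluated at $\lambda s$, $|s|\le1$.

This equation makes sense, in the complexified spaces with $L_*=2$, for all $\lambda$ near $\overline{\Diamond_{\ell_1}}$. It has the form treated in Lemma \ref{fwd}. The contraction and the Neumann series in that proof give a solution $\widehat Y_\lambda$ that is holomorphic in $\lambda$ and continuous in the coefficients, uniformly for $\lambda\in\overline{\Diamond_{\ell_1}}$. For $w^T=y_0$ this solution is zero. Hence
\[
w^T(0)-y_0+\lambda^2\widehat Y_\lambda(0,1)
\]
is holomorphic in $\Diamond_{\ell_1}$ and uniformly small. For real $0<|\lambda|\le\ell(w^T)$ it equals $z^T(\lambda)-y_0$, by \eqref{def} and evenness of $z^T$.
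\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem \ref{thsharp}]
(i) A solution of $y'=f(y)$ is a trajectory on every interval $[-b,b]$, and its optical length is $b$. Hence $y(t)=z(0,t)$ for a solution $z$ of the heat equation on $(-b,b)$. The linear theorem and Cauchy's estimate give, locally uniformly in $t$,
\[
|y^{(n)}(t)|=|\partial_\sigma^{2n}z(0,t)|\le C_b\,(2/b)^{2n}(2n)!\le C_b\,(16/b^2)^n(n!)^2 .
\]
Since $b$ is arbitrary, $y$ belongs to the Gevrey--Beurling class of order two. This class is closed under differentiation, composition, and inversion of functions with nonzero derivative \cite{Kom}. So $f=y'\circ y^{-1}$ belongs to it near every point.

(ii) A smooth even state $w\in\mathcal V$ has a smooth even periodic extension. This extension generates a local smooth solution. Differentiating its image at $t=0$ gives
\[
d\Xi(w)\big[(k(w)w')'\big]=(\Xi w)'' .
\]
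Put $\mathcal T=d\Xi(y_0)$ and $\varphi_\mu(x)=\cosh\big(x\sqrt{\mu/k(y_0)}\big)$. Take $w=y_0+\varepsilon\varphi_\mu$ with $\mu$ real, and differentiate at $\varepsilon=0$. We get $(\mathcal T\varphi_\mu)''=\mu\mathcal T\varphi_\mu$. After complexification, this holds for all $\mu\in\mathbb C$ by analyticity. Thus
\[
\mathcal T\varphi_\mu=m(\mu)\cosh(\sigma\sqrt\mu),\qquad m(\mu)=(\mathcal T\varphi_\mu)(0).
\]
The function $m$ is entire of order at most $1/2$. It has no zeros because $\mathcal T$ is injective. By Hadamard's theorem it is constant. Since $\mathcal T$ is an isomorphism, the norms of $\varphi_\mu$ on $(-1,1)$ and of $\cosh(\sigma\sqrt\mu)$ on $(-\ell_0,\ell_0)$ are comparable. Letting $\mu\to+\infty$ gives $k(y_0)^{-1/2}=\ell_0$.
\end{proof}

\section{Examples}\label{ex}

\begin{example}
For the curve shortening flow $w_t=w_{xx}/(1+w_x^2)$, we have $G=(1+p^2)q$, and $\sigma$ is arc length. The solution $w=t-\ln\cos x$ on $[0,1]$ has $w(0,t)=t$. By \eqref{series}, its image is the heat polynomial
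\[
z=t+\frac{\sigma^2}2,\qquad \ell=\ln(\sec1+\tan1).
\]
Corollary \ref{corhol} applies to this flow near every constant. It also applies to the fully nonlinear equation $w_t=\arctan w_{xx}$, for which $G=\tan q$, $|q|<\pi/2$.
\end{example}

\begin{example}
For the porous medium equation $w_t=(ww_x)_x$, $w>0$, we have $G=(q-p^2)/y$. Consider the solution
\[
w=(1-t)^{-1/3}+\frac{x^2}{6(1-t)},\qquad t<1 .
\]
Formulas \eqref{series} and \eqref{sigma} give
\[
z=(1-t)^{-1/3}\,{}_1F_1\Big(\frac13;\frac12;\frac{\sigma^2}{4(1-t)}\Big),\qquad
\ell(t)=\sqrt{6(1-t)}\,\operatorname{arsinh}\frac{(1-t)^{-1/3}}{\sqrt6}.
\]
The free boundary tends to the insulated end at the blow-up time. By Theorem \ref{thsharp}(ii), this equation has no $C^1$ reduction to the heat equation on a fixed segment near any positive constant.
\end{example}

\begin{example}
The set $\cO$ need not be all of $\cZ$. Take $w_t=w_{xx}-w^3$, and suppose that a constant function $z=a$ on $[-\ell,\ell]$ belongs to $\cO$. It is a stationary trajectory. By Theorem \ref{thop}, the problem $w''=w^3$, $w(0)=a$, $w'(0)=0$ then has a solution on $[-\ell,\ell]$. For $a\ne0$ this solution blows up at a distance proportional to $1/|a|$. Hence large constants lie outside $\cO$.
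\end{example}

\end{document}
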